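# A short proof and a correction of the structured condition number theorem for symmetric algebraic Riccati equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diao, Liu and Qiao stated a spectral norm formula for one structured normwise condition number of the complex continuous-time algebraic Riccati equation, and an upper bound for a second one. We give a short proof that rests on the implicit function theorem and on the fact that Hermitian matrices have a real Gram matrix. The coefficients $G$ and $Q$ are assumed positive semi-definite and the stabilizing solution nonzero. When the Hermitian perturbations of $G$ and $Q$ vary freely, both statements hold. When $G$ and $Q$ must remain semi-definite, the upper bound still holds, but the formula can fail. We determine exactly when it is valid; it suffices that the nullities of $G$ and $Q$ add up to at most one. The same proof covers the discrete-time equation.

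**Keywords:** Algebraic Riccati equation, structured perturbation, condition number, implicit function theorem.

## 1. Introduction

Linear-quadratic control leads to the continuous-time algebraic Riccati equation (CARE)
$$Q+A^HX+XA-XGX=0 \tag{1.1}$$
and to the discrete-time algebraic Riccati equation (DARE)
$$Y-A^HY(I+GY)^{-1}A-Q=0. \tag{1.2}$$
Here $A\in\mathbb C^{n\times n}$, and $G,Q$ are Hermitian positive semi-definite (p.s.d.).

Call a matrix *c-stable* if its eigenvalues have negative real parts, and *d-stable* if they have modulus less than one. A Hermitian solution of (1.1) is *stabilizing* if $A-GX$ is c-stable. A Hermitian solution of (1.2) is *stabilizing* if $(I+GY)^{-1}A$ is d-stable. Such solutions exist under the usual stabilizability and detectability hypotheses [7]. Throughout, we assume only that $G,Q$ are p.s.d. and that a stabilizing solution exists and is nonzero, so that relative errors make sense.

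The sensitivity of these equations was studied by Byers [2], Kenney and Hewer [6], and Sun [11, 12], among others; see [8] for a recent bound in discrete time. Zhou et al. [13] treated mixed and componentwise condition numbers for real data. Diao, Liu and Qiao [5] kept the perturbations of $G$ and $Q$ Hermitian and weighted real and imaginary parts separately. Their main result, [5, Theorem 1], consists of a formula for a condition number $\kappa_1$ of the CARE and a bound for a second one, $\kappa_2$.

The proof in [5] takes a first order expansion from Sun's quantitative perturbation theorem [11, Theorem 3.1] and its proof. It rewrites the expansion block by block with Kronecker products and maximizes over a freely varying perturbation. Two points are left open. First, the perturbation vector is real, whereas the spectral norm in the formula is a maximum over complex vectors. Second, the definition of $\kappa_1$ requires the perturbed $G$ and $Q$ to be p.s.d., so the perturbation is not free when one of them is singular.

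In this paper we give a proof that needs no quantitative perturbation bound and no computation with the Kronecker blocks. The first point is settled by observing that a Gram matrix is real. The second is a true obstruction: **under the semi-definiteness constraint, the formula is false for some data.** We therefore prove the whole theorem for free perturbations, which is the reading used in the proof in [5]. Under the constraint, we prove the bound for all data and the formula in exactly the cases where it is true.

The tools are classical. The use of the implicit function theorem for Riccati equations goes back to Delchamps [4]; see also [9]. The description of a condition number as the norm of a derivative is due to Rice [10]. Symmetry of the singular vectors of Lyapunov operators, a question close to our Gram matrix step, was studied by Byers and Nash [3]; see also [12]. The cone in Section 2 comes from the standard tangent cone to the p.s.d. matrices [1]. Our contribution is the short complete argument, the equality criterion and the counterexamples.

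We use the following notation.

- $\mathbb H$ is the real vector space of $n\times n$ Hermitian matrices. We write $H\succeq0$ if $H$ is p.s.d. and $H\succ0$ if it is positive definite.
- $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ have their usual meanings, and $\|\cdot\|_{\max}$ is the largest modulus of an entry. Absolute values and inequalities between vectors are entrywise, and $\mathbf i=\sqrt{-1}$.
- $\mathrm{vec}$ stacks columns, so that $\mathrm{vec}(UHV)=(V^T\otimes U)\mathrm{vec}(H)$. The permutation $\Pi$ satisfies $\Pi\,\mathrm{vec}(U)=\mathrm{vec}(U^T)$.
- $\mathrm{sym}$ lists the upper triangle of a real symmetric matrix, and $\mathrm{skew}$ the strict upper triangle of a real skew-symmetric matrix. The matrices $\mathcal S_1$ and $\mathcal S_2$ recover $\mathrm{vec}$ from these two lists.

Section 2 contains the proof, first for the CARE and then for the DARE. Section 3 records what the same expansion gives for componentwise perturbations. The counterexamples are in Section 4, and Section 5 closes the paper.

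## 2. Structured Normwise Condition Numbers

### 2.1 CARE

As in [5], we identify a perturbation $(\Delta A,\Delta G,\Delta Q)\in\mathbb C^{n\times n}\times\mathbb H\times\mathbb H$ with the vector $\Delta\in\mathbb R^{4n^2}$ whose blocks $\Delta_1,\dots,\Delta_6$ are
$$\mathrm{vec}(\mathrm{Re}\,\Delta A),\ \ \mathrm{vec}(\mathrm{Im}\,\Delta A),\ \ \mathrm{sym}(\mathrm{Re}\,\Delta G),\ \ \mathrm{skew}(\mathrm{Im}\,\Delta G),\ \ \mathrm{sym}(\mathrm{Re}\,\Delta Q),\ \ \mathrm{skew}(\mathrm{Im}\,\Delta Q).$$
Fix any weights $\delta_1,\dots,\delta_6>0$, and let $D=\mathrm{Diag}(\delta_1I,\dots,\delta_6I)$ be partitioned in the same way. Put
$$\eta_1=\|D^{-1}\Delta\|_2,\qquad \eta_2=\max_k\frac{\|\Delta_k\|_2}{\delta_k}.$$
If $X+\Delta X$ is the stabilizing solution of the perturbed CARE, the condition numbers are
$$\kappa_i=\lim_{\epsilon\to0^+}\ \sup_{\eta_i\le\epsilon}\frac{\|\Delta X\|_F}{\epsilon\|X\|_F},\qquad i=1,2. \tag{2.1}$$
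In the *free case*, the supremum has no further restriction. In the *constrained case*, it runs over the *admissible* $\Delta$, namely those with $G+\Delta G\succeq0$ and $Q+\Delta Q\succeq0$. Every admissible $\Delta$ lies in the closed cone
$$\mathcal K=\{\Delta:\ v^H\Delta G\,v\ge0\ \text{for all } v\in\ker G,\quad v^H\Delta Q\,v\ge0\ \text{for all } v\in\ker Q\}.$$

For $H\in\mathbb H$ and $V\in\mathbb C^{n\times n}$, define the Hermitian matrices
$$\mathbf LH=(A-GX)^HH+H(A-GX),\qquad E_V(\Delta)=\Delta Q+V^H\Delta A+\Delta A^HV-V^H\Delta G\,V.$$
Then $\mathrm{vec}(\mathbf LH)=Z\,\mathrm{vec}(H)$ and $\mathrm{vec}(E_V(\Delta))=\mathcal M_V\Delta$, where
$$Z=I\otimes(A-GX)^H+(A-GX)^T\otimes I,$$
$$\begin{aligned}\mathcal M_V=\big[\,&I\otimes V^H+(V^T\otimes I)\Pi,\ \ \mathbf i\,(I\otimes V^H-(V^T\otimes I)\Pi),\\ &-(V^T\otimes V^H)\mathcal S_1,\ \ -\mathbf i\,(V^T\otimes V^H)\mathcal S_2,\ \ \mathcal S_1,\ \ \mathbf i\,\mathcal S_2\,\big].\end{aligned}$$
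Thus $Z$ and $\mathcal M:=\mathcal M_X$ are the matrices of [5]. The blocks of $\mathcal M_V$ are displayed only to make this identification.

**Lemma 1.** *The operator $\mathbf L:\mathbb H\to\mathbb H$ and the matrix $Z$ are invertible. For all small $\Delta$, the perturbed CARE has a stabilizing solution $X+\Delta X$ with*
$$\Delta X=-\mathbf L^{-1}E_X(\Delta)+O(\|\Delta\|_2^2). \tag{2.2}$$

**Proof.** The eigenvalues of $Z$ are the sums $\bar\lambda+\mu$, where $\lambda,\mu$ are eigenvalues of $A-GX$. They have negative real parts, so $Z$ is invertible. Hence $\mathbf L$ is injective, and therefore bijective, on $\mathbb H$.

The left side of the perturbed CARE at $X+H$ is a polynomial map $F:\mathbb R^{4n^2}\times\mathbb H\to\mathbb H$, and
$$F(\Delta,H)=\mathbf LH+E_X(\Delta)+\text{terms of degree at least two}.$$
The implicit function theorem gives a smooth solution $H=\Delta X$ of $F=0$ that satisfies (2.2). It is stabilizing for small $\Delta$ because c-stability is an open condition. $\square$

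This solution is the one meant in (2.1) and in [5], by two classical facts whose proofs we recall. Let $X_1,X_2$ be stabilizing solutions of any equation (1.1) with Hermitian $G,Q$, and put $A_j=A-GX_j$. Subtraction gives $A_1^H(X_1-X_2)+(X_1-X_2)A_2=0$, so $X_1=X_2$ by the eigenvalue argument above. If $G,Q\succeq0$, then $A_1^HX_1+X_1A_1=-(Q+X_1GX_1)$ gives
$$X_1=\int_0^\infty e^{tA_1^H}(Q+X_1GX_1)e^{tA_1}\,dt\succeq0.$$

Now write $J=Z^{-1}\mathcal MD=[J_1,\dots,J_6]$. The constant $\alpha_c$ of [5] is $\sum_{k=1}^6\|J_k\|_2$, and the two assertions of [5, Theorem 1] are
$$\kappa_1=\frac{\|J\|_2}{\|X\|_F}, \tag{2.3}$$
$$\kappa_2\le\min\Big\{\sqrt6\,\kappa_1,\ \frac{\alpha_c}{\|X\|_F}\Big\}. \tag{2.4}$$

**Theorem 1.** *Let $G,Q\succeq0$, and let $X\ne0$ be the stabilizing solution of the CARE (1.1).*

*(a) In the free case, (2.3) and (2.4) hold.*

*(b) In the constrained case, (2.4) holds and $\kappa_1\le\|J\|_2/\|X\|_F$. The equality (2.3) holds if and only if $Du\in\mathcal K$ for some real unit vector $u$ with $\|Ju\|_2=\|J\|_2$. In particular, it holds if $\dim\ker G+\dim\ker Q\le1$.*

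**Proof.** (a) Put $u=D^{-1}\Delta$, with blocks $u_k$. By Lemma 1, $\|\Delta X\|_F=\|Ju\|_2+O(\|u\|_2^2)$, so
$$\kappa_i\|X\|_F=\max\{\|Ju\|_2:\ u\in\mathbb R^{4n^2},\ \eta_i\le1\}. \tag{2.5}$$
Here $\eta_1=\|u\|_2$ and $\eta_2=\max_k\|u_k\|_2$. Hence (2.4) follows from
$$\eta_1\le\sqrt6\,\eta_2,\qquad \|Ju\|_2\le\sum_k\|J_k\|_2\|u_k\|_2\le\alpha_c\eta_2. \tag{2.6}$$
Since $Ju=\mathrm{vec}(\mathbf L^{-1}E_X(Du))$, the $j$th column of $J$ is $\mathrm{vec}(H_j)$ for some $H_j\in\mathbb H$. Therefore $J^HJ=[\mathrm{tr}(H_jH_l)]$ is real and symmetric. Its largest eigenvalue $\|J\|_2^2$ thus has a real unit eigenvector $u_*$, and (2.5) gives (2.3).

(b) If $G,Q\succ0$, every small $\Delta$ is admissible and (a) applies. In general, we claim that (2.5) holds with the extra condition $Du\in\mathcal K$. Since $\mathcal K$ is a cone containing every admissible $\Delta$, this maximum bounds the upper limit in (2.1), multiplied by $\|X\|_F$.

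For the lower limit, take $\Delta\in\mathcal K$ with $\eta_i<1$. Add $tI$ to both $\Delta G$ and $\Delta Q$, with $t>0$ so small that the resulting $\Delta'$ still has $\eta_i<1$. For small $\epsilon>0$, the block of $G+\epsilon\Delta G'$ on the range of $G$ is positive definite. Its Schur complement on $\ker G$ is at least $(\epsilon t-O(\epsilon^2))I\succ0$. The same holds for $Q$, so $\epsilon\Delta'$ is admissible. Letting $\epsilon\to0$ and then $t\to0$ proves the claim.

Now (2.6) gives (2.4) as before. The maximum is attained because $\mathcal K$ is closed, which gives the bound on $\kappa_1$ and the equality criterion. If the nullities add up to at most one, $\mathcal K$ is the whole space or a half-space, so it contains $Du_*$ or $-Du_*$. $\square$

Example 1 shows that the number one in the nullity condition cannot be replaced by two. For real data and real perturbations, only the blocks $k=1,3,5$ occur. The same proof then gives the bound of [5] for the real CARE, with $\sqrt3$ in place of $\sqrt6$.

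### 2.2 DARE

Only the expansion has to be redone. Define $\kappa_1,\kappa_2$ by (2.1) with $Y$ in place of $X$, and put
$$W=(I+GY)^{-1},\qquad B=WA,\qquad \mathbf L_dH=H-B^HHB.$$
The matrices of $\mathbf L_d$ and $E_{YB}$ are $T=I_{n^2}-B^T\otimes B^H$ and $\mathcal N=\mathcal M_{YB}$. Since $YW=(I+YG)^{-1}Y$ is Hermitian, we have $(YB)^H=A^HYW$, so these are the matrices of [5].

**Lemma 2.** *The operator $\mathbf L_d:\mathbb H\to\mathbb H$ and the matrix $T$ are invertible. For all small $\Delta$, the perturbed DARE has a stabilizing solution $Y+\Delta Y$ with*
$$\Delta Y=\mathbf L_d^{-1}E_{YB}(\Delta)+O(\|\Delta\|_2^2).$$

**Proof.** The eigenvalues of $T$ are $1-\bar\lambda\mu\ne0$, where $\lambda,\mu$ are eigenvalues of $B$. The left side $F(\Delta,H)$ of the perturbed DARE at $Y+H$ is smooth and Hermitian near the origin. Since $I-YWG=W^H$, the first order change in $YW$ is
$$HW-YW(GH+\Delta G\,Y)W=W^HHW-YW\Delta G\,YW.$$
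So the linear part of $F$ is $\mathbf L_dH-E_{YB}(\Delta)$. The implicit function theorem and the openness of d-stability finish the proof. $\square$

Uniqueness and semi-definiteness are again classical. Stabilizing solutions $Y_1,Y_2$ of any equation (1.2) with Hermitian $G,Q$ satisfy
$$Y_1-Y_2=B_1^H(Y_1-Y_2)B_2,\qquad Y_1=B_1^HY_1B_1+\big(Q+B_1^HY_1GY_1B_1\big),$$
where $B_j=(I+GY_j)^{-1}A$. Iterating the first identity gives $Y_1=Y_2$. Iterating the second gives $Y_1\succeq0$ when $G,Q\succeq0$.

We obtain the corresponding form of [5, Theorem 2].

**Theorem 2.** *Let $G,Q\succeq0$, and let $Y\neq0$ be the stabilizing solution of the DARE (1.2). Then both parts of Theorem 1 hold with $Y$ in place of $X$, with $J=T^{-1}\mathcal ND$, and with $\alpha_d=\sum_k\|J_k\|_2$ in place of $\alpha_c$.*

**Proof.** Use Lemma 2 instead of Lemma 1 in the proof of Theorem 1. $\square$

## 3. Structured Mixed and Componentwise Condition Numbers

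Let $d\in\mathbb R^{4n^2}$ list the data $(A,G,Q)$ in the same way as $\Delta$ lists the perturbation. Let $R$ be the Moore–Penrose inverse of $\mathrm{Diag}(\mathrm{vec}(X))$. The mixed and componentwise condition numbers of [5] are
$$m=\lim_{\epsilon\to0^+}\sup\frac{\|\Delta X\|_{\max}}{\epsilon\|X\|_{\max}},\qquad c=\lim_{\epsilon\to0^+}\sup\frac{\|R\,\mathrm{vec}(\Delta X)\|_\infty}{\epsilon},$$
where the suprema run over admissible $\Delta$ with $|\Delta|\le\epsilon|d|$. For the CARE, put $P=-Z^{-1}\mathcal M$. For the DARE, put $P=T^{-1}\mathcal N$ and read $Y$ for $X$.

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, respectively,*
$$m\le\frac{\big\|\,|P|\,|d|\,\big\|_\infty}{\|X\|_{\max}},\qquad c\le\big\|R\,|P|\,|d|\,\big\|_\infty. \tag{3.1}$$
*Both are equalities if the data are real and $G,Q\succ0$.*

**Proof.** By the lemmas, we may replace $\mathrm{vec}(\Delta X)$ by $P\Delta$. The admissible set is convex and contains $0$, so the range of $\Delta/\epsilon$ grows as $\epsilon$ decreases, and the limits exist. The bounds follow from $|P\Delta|\le\epsilon|P||d|$.

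For real data, $X$ is real by uniqueness, so column $j$ of $P$ is real whenever $d_j\ne0$. Take $\Delta$ to have $j$th entry $\epsilon|d_j|\,\mathrm{sign}(P_{rj})$ for these $j$, and zero entries otherwise. This gives equality in any chosen row $r$, and it is admissible for small $\epsilon$ when $G,Q\succ0$. $\square$

In [5, Theorems 3 and 4], the relations (3.1) are stated as equalities for complex data. Example 2 shows that the one for $m$ can fail for the CARE, even when $G,Q\succ0$.

## 4. Examples

Both examples are CAREs and are computed exactly. Let
$$w=\frac{1+\mathbf i}{\sqrt2},\qquad S=\begin{bmatrix}0&w\\ \bar w&0\end{bmatrix},\qquad N=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.$$

**Example 1.** Take $A=S+N$, $G=I+S$ and $Q=I-S$. Then $G$ and $Q$ are p.s.d. of rank one, $X=I$ solves (1.1), and $A-G=N-I$ is c-stable. In particular, $(A,G)$ is stabilizable. The kernel of $Q$ is spanned by $[w,1]^T$, which is not an eigenvector of $A$ because $w^2\ne-1$. So $(A,Q)$ is detectable, and all hypotheses of [5] hold.

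We use the weights chosen in [5], namely the Euclidean norms of the six blocks of $d$:
$$(\delta_1^2,\dots,\delta_6^2)=\big(3,\ 1,\ \tfrac52,\ \tfrac12,\ \tfrac52,\ \tfrac12\big).$$
Write
$$E_I(\Delta)=\Delta Q+\Delta A+\Delta A^H-\Delta G=\begin{bmatrix}h_1+h_2&h_3+\mathbf ih_4\\ h_3-\mathbf ih_4&h_1-h_2\end{bmatrix}.$$
In these coordinates, $\mathbf L$ maps $(h_1,h_2,h_3,h_4)$ to $-2(h_1,\ h_2+h_3,\ h_3-h_2,\ h_4)$. Hence
$$\|Ju\|_2^2=\tfrac12h_1^2+\tfrac14h_2^2+\tfrac14h_3^2+\tfrac12h_4^2.$$
As linear forms in $u=D^{-1}\Delta$, the $h_j$ are pairwise orthogonal, with
$$\|h_1\|^2=\|h_2\|^2=\tfrac12(4\delta_1^2+\delta_3^2+\delta_5^2)=\tfrac{17}2,$$
$$\|h_3\|^2=2\delta_1^2+\delta_3^2+\delta_5^2=11,\qquad \|h_4\|^2=2\delta_2^2+\delta_4^2+\delta_6^2=3.$$
The squared singular values of $J$ are therefore $\frac{17}4,\frac{17}8,\frac{11}4,\frac32$. The largest is simple, and its right singular vector is parallel to the gradient of $h_1$. After multiplication by $D$, this is the direction
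$$(\Delta A,\Delta G,\Delta Q)=\pm(12I,\,-5I,\,5I).$$
Neither sign lies in $\mathcal K$, since both $G$ and $Q$ are singular. By Theorem 1(b), the constrained condition number satisfies
$$\kappa_1<\frac{\|J\|_2}{\|X\|_F}=\sqrt{17/8}.$$

**Example 2.** Take $A=S/2$, $G=I+S/2$ and $Q=I-S/2$. Then $G,Q\succ0$, $X=I$ and $A-G=-I$, so $\Delta X=\frac12E_I(\Delta)$ to first order.

Let $|\Delta|\le\epsilon|d|$. The diagonal entries of $\frac12E_I(\Delta)$ have modulus at most $\epsilon$, and this value is attained. The real and imaginary parts of an off-diagonal entry each have modulus at most $\epsilon/\sqrt2$, so the entry has modulus at most $\epsilon$. Thus $m=1$. The expression in (3.1) adds the real and imaginary contributions and equals $\sqrt2$.

So the passage from real to complex perturbation vectors does need an argument. The real Gram matrix justifies it for the spectral norm, while for the infinity norm it can change the value.

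## 5. Concluding Remarks

For free Hermitian perturbations, the structured normwise theorem of [5] follows from one application of the implicit function theorem and the reality of $J^HJ$. When the coefficients must remain semi-definite, the bound for $\kappa_2$ is unchanged. The spectral norm expression is then an upper bound for $\kappa_1$, and it is exact precisely when a maximizing direction lies in $\mathcal K$. Since the equation enters only through its first order expansion, the CARE and the DARE share a single proof.
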